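\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\Err}{\operatorname{Err}}

\begin{document}

\title[A Square-Root Law for MIM]{A Square-Root Law for the Number of Unknowns in the Deep Mixed Residual Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The deep mixed residual method (MIM) writes $\Delta^nu=f$ on the $d$-dimensional cube as a first-order system with $n(d+1)$ unknown functions. We construct a first-order system with polynomial coefficients and at most $n(2\sqrt{2d}+2)$ unknowns. Its least-squares loss controls the $H^1$ error under Neumann and Robin conditions, and under Dirichlet conditions given a bound on the normal flux. For solutions in a spectral Barron space, two-layer ReQU networks attain the known MIM rates. Conversely, a linear first-order formulation whose unknowns are differential expressions in $u$, and whose residual controls $\nabla u$, has at least $\sqrt{2d}$ unknowns. For each fixed $n$ the minimal number is therefore of order $\sqrt d$. For general linear operators of fixed order $2n$ with smooth coefficients, and with no stability requirement, the worst-case minimal number is of order $d^{n-1/2}$, the square root of the classical count. Variable coefficients are essential. A constant-coefficient formulation of $\Delta^n$ needs at least $n+d$ unknowns, and we find the exact minimum when $\min(n,d)\le9$.
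\end{abstract}

\maketitle

\section{Introduction}

Neural networks are used for partial differential equations in dimensions where no mesh can be stored. Physics-informed neural networks \cite{raissi} minimize the squared residual of the equation, and so must evaluate all the derivatives that occur in it. The deep Ritz method \cite{eyu} halves the order of these derivatives when there is an energy. The deep mixed residual method (MIM) \cite{lyu} keeps a least-squares loss and uses first derivatives only. It does this by adding unknowns, each of which becomes an output of the network.

For the equation $\Delta^nu=f$ in $d$ variables, MIM uses the system
\begin{equation}\label{eq:mim}
\nabla\phi_j=\bs\psi_j,\qquad \dv\bs\psi_j=\phi_{j+1},\qquad 0\le j\le n-1,
\end{equation}
where $\phi_0=u$ and $\phi_n$ stands for $f$. Bai, Chen, Du and Sun \cite{bcds} proved coercivity and a priori error estimates for \eqref{eq:mim}. Their analysis shows what the reduction gains: one activation function, $\mathrm{ReLU}^2$, serves for every order. The price is $n(d+1)$ outputs. In high dimension this price looks unavoidable, since a gradient has $d$ components and the divergence differentiates each of them.

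In this paper we show that, for a fixed order, the necessary number of outputs is of order $\sqrt d$. Two facts are combined. First, about $\sqrt{2d}$ vector fields $X_a$ can be chosen so that they and their commutators span $\R^d$. Then $\nabla u$ is a first-order expression in the few functions $v_a=X_au$. Second, if $W(x)$ is a skew-symmetric matrix, then $\dv(W\nabla v)$ contains no second derivative of $v$. We show that one more unknown for each $X_a$ puts the expression for $\nabla u$ into this skew form. The flux and its divergence are then both first-order expressions in $O(\sqrt d)$ unknowns.

\subsection{Related works}
First-order least-squares systems come from the finite element method \cite{cai,bochev}. Neural versions are analyzed in \cite{li,bersetche} for second-order equations and in \cite{bcds} for high-order equations. All of these learn a flux with $d$ components. Recent work treats the clamped biharmonic problem through a second-order system \cite{bgl} and builds network classes adapted to $H(\dv)$ \cite{zhang}. The cost of a divergence or a Laplacian has been reduced by random estimators \cite{hu} and by special architectures \cite{duvenaud}. Our loss is exact and does not constrain the hidden layers.

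Several ideas below have earlier sources. Skew matrix fields parametrize divergence-free networks in \cite{richter}. The recovery of derivatives from commutators underlies H\"ormander's theorem \cite{hormander} and Rumin's complex \cite{rumin}. The closest result on size that we know is in \cite{boralevi}, for determinantal representations of polynomials, which are a constant-coefficient analogue of our formulations. We adapt its two-sided construction and its parameter count in Section \ref{sec:general}. Section \ref{sec:const} uses the classical theory of sums of squares and its topological obstructions \cite{shapiro}. The error decomposition and the form of the Dirichlet estimate follow \cite{zeinhofer,li,bcds}. We know of no earlier coercive first-order formulation of the Laplace equation with $o(d)$ unknowns.

\subsection{Our contributions}
The term ``formulation'' is made precise in Definition \ref{def:form}.
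\begin{itemize}
\item We give a stable formulation of $\Delta^n$ with at most $n(2\sqrt{2d}+2)$ unknowns, and prove that every stable formulation has at least $\sqrt{2d}$. For the Laplacian the bounds agree up to a factor $2+o(1)$.
\item The coercivity constants of the new loss do not depend on $n$. For Barron solutions we recover the rates of \cite{bcds} with ReQU networks, assuming one more derivative than is assumed there for \eqref{eq:mim}.
\item For fixed $n$, every linear operator of order $2n$ with smooth coefficients has a formulation with $O(d^{n-1/2})$ unknowns, and some elliptic operators need this many. Stability is not part of this statement.
\item With constant coefficients, $\Delta^n$ needs at least $n+d$ unknowns and can be formulated with fewer than $n+d+2^{\lceil n/2\rceil}$. We determine when $n+d$ is attained, and find the exact minimum when $\min(n,d)\le9$.
\end{itemize}

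Section \ref{sec:main} gives the setting and the theorems. Section \ref{sec:proof} proves the first two theorems from two algebraic lemmas. Section \ref{sec:var} proves these lemmas and treats general operators. Section \ref{sec:const} treats constant coefficients.

\section{Main results}\label{sec:main}

\subsection{Model problem}
Let $d\ge2$, $n\ge1$ and $\Omega=(0,1)^d$, with outer normal $\bs\nu$. We write $\|\cdot\|$ and $\|\cdot\|_\partial$ for the norms of $L^2(\Omega)$ and $L^2(\partial\Omega)$. As in \cite{bcds}, we consider
\begin{equation}\label{eq:pde}
\Delta^nu=f\ \text{ in }\Omega,\qquad S_\alpha(\Delta^ju,\nabla\Delta^ju)=g_j\ \text{ on }\partial\Omega,\quad 0\le j\le n-1.
\end{equation}
The Dirichlet, Neumann and Robin operators are
\[
S_{\rm D}(\phi,\bs\psi)=\phi,\qquad S_{\rm N}(\phi,\bs\psi)=\bs\nu\cdot\bs\psi,\qquad S_{\rm R}(\phi,\bs\psi)=\phi+\bs\nu\cdot\bs\psi .
\]
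We denote the solution by $u^*$. In the Neumann case it is normalized to have mean zero.

\subsection{First-order formulations}
Differential operators are linear and have real coefficients in $C^\infty(\Omega)$.

\begin{definition}\label{def:form}
Let $P$ be a scalar differential operator. Consider a system $LU=f\bs c$ for $U=(U_1,\dots,U_K)$. Here $L$ is an $M\times K$ matrix of operators of order at most one, $\bs c\in C^\infty(\Omega)^M$, and $M$ is arbitrary. The system is a \emph{formulation of $P$ with $K$ unknowns} if there are a column $p$ of differential operators with $p_1=1$, and a row $\ell$ of differential operators, such that for all smooth $u,U,f$
\begin{equation}\label{eq:form}
L(pu)=(Pu)\bs c,\qquad PU_1-f=\ell(LU-f\bs c).
\end{equation}
The formulation is \emph{stable} if, for some $C$,
\begin{equation}\label{eq:stable}
\|\nabla U_1\|\le C\big(\|LU\|+\|U\|\big)\qquad\text{for all }U\in C_c^\infty(\Omega)^K .
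\end{equation}
It has \emph{constant coefficients} if $L$, $\bs c$, $p$ and $\ell$ do.
\end{definition}

The first identity says that a solution of $Pu=f$, together with suitable differential expressions in it, solves the system. The second says that the system implies $PU_1=f$. Condition \eqref{eq:stable} holds whenever the least-squares loss bounds the squared $H^1$ error of $U_1$ up to a constant.

Let $K_{\rm var}(n,d)$ be the least number of unknowns in a stable formulation of $\Delta^n$. Let $K_{\rm const}(n,d)$ be the least number in a formulation with constant coefficients, stable or not.

\subsection{Flux maps and loss functions}
Write $U=(\phi_0,\dots,\phi_{n-1},V)$, with $K$ components in all.

\begin{definition}
A \emph{flux map} is a family of operators
\[
\bs\psi_j(U)=\sum_{q=1}^K\big(W_{jq}\nabla U_q+U_q\,\bs t_{jq}\big),\qquad 0\le j\le n-1,
\]
where the matrices $W_{jq}(x)$ are skew-symmetric, and $W_{jq}$, $\bs t_{jq}$ are smooth on $\overline\Omega$. It is \emph{exact} if there is a differential operator $\phi\mapsto V(\phi)$ such that $\bs\psi_j(\phi,V(\phi))=\nabla\phi_j$ for all $j$ and all smooth $\phi=(\phi_0,\dots,\phi_{n-1})$.
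\end{definition}

For a skew-symmetric $W$ we have
\begin{equation}\label{eq:skew}
\dv(W\nabla v)=\sum_{i,l}(\partial_iW_{il})\,\partial_lv .
\end{equation}
Hence \eqref{eq:mim} with $\bs\psi_j=\bs\psi_j(U)$ is a first-order system for $U$. If $U\in C^{1,1}(\overline\Omega)^K$, then $\bs\psi_j(U)$ is Lipschitz and \eqref{eq:skew} holds almost everywhere.

With $\bs\psi_j=\bs\psi_j(U)$ and $\phi_n=f$, the expected loss is
\begin{equation}\label{eq:loss}
\mathcal L_\alpha(U)=\sum_{j=0}^{n-1}\Big(\|\nabla\phi_j-\bs\psi_j\|^2+\|\dv\bs\psi_j-\phi_{j+1}\|^2+\|S_\alpha(\phi_j,\bs\psi_j)-g_j\|_\partial^2\Big)+\tau_\alpha ,
\end{equation}
where $\tau_{\rm N}=|\int_\Omega\phi_0|^2$ and $\tau_{\rm D}=\tau_{\rm R}=0$. The empirical loss $\widehat{\mathcal L}_\alpha$ replaces each integral by its Monte Carlo estimate, using $N$ independent uniform points in $\Omega$ and $N$ on $\partial\Omega$. We measure the error by
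\[
\Err(U)=\sum_{j=0}^{n-1}\Big(\|\phi_j-\Delta^ju^*\|_{H^1(\Omega)}^2+\|\bs\psi_j(U)-\nabla\Delta^ju^*\|_{H(\dv;\Omega)}^2\Big).
\]

\subsubsection{The square-root flux map}
Let $k$ be the least integer with $k(k+1)/2\ge d$. Then $k\le d$. Also $(2k-1)^2=4k(k-1)+1<8d$, so
\begin{equation}\label{eq:k}
2k+1\le2\sqrt{2d}+2 .
\end{equation}
Choose any set $\mathcal E$ of $d-k\le\binom k2$ pairs $(a,b)$ with $1\le a<b\le k$. For $a\le k$ put $y_a=x_a-\frac12$, and let $\bs e_a$ be the corresponding unit vector. Label the other $d-k$ coordinate unit vectors as $\bs e_{ab}$, $(a,b)\in\mathcal E$, and define
\[
\bs\Theta_{ab}=\bs e_{ab}+\tfrac12(y_b\bs e_a-y_a\bs e_b),\qquad (a,b)\in\mathcal E .
\]
For these pairs set $\bs e_{ba}=-\bs e_{ab}$ and $\bs\Theta_{ba}=-\bs\Theta_{ab}$. For all remaining pairs set both vectors to zero. Finally let
\[
\bs X_a=\bs e_a+\tfrac12\sum_by_b\,\bs e_{ba},\qquad X_a=\bs X_a\cdot\nabla,\qquad \Theta_{ab}=\bs\Theta_{ab}\cdot\nabla .
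\]
Sums over $a$ and $b$ run from $1$ to $k$. For $\R^k$-valued functions $v,w$ define
\begin{equation}\label{eq:flux}
\bs\psi(v,w)=\sum_a\big(v_a\bs e_a+w_a\bs X_a\big)+\sum_{a,b}\Big((X_av_b)\bs\Theta_{ab}-(\Theta_{ab}v_b)\bs X_a\Big).
\end{equation}
The matrix multiplying $\nabla v_b$ is $\sum_a(\bs\Theta_{ab}\bs X_a^T-\bs X_a\bs\Theta_{ab}^T)$, which is skew-symmetric. Since $\bs X_a$ and $\bs\Theta_{ab}$ are divergence-free,
\[
\dv\bs\psi(v,w)=\sum_a(\partial_av_a+X_aw_a)+\sum_{a,b}[\Theta_{ab},X_a]v_b .
\]
The \emph{square-root flux map} uses one pair $(v^j,w^j)$ for each $j$ and sets $\bs\psi_j=\bs\psi(v^j,w^j)$. It has $K=n(2k+1)$ unknowns.

\subsection{Two-layer neural networks and Barron space}
Let $\sigma(t)=\max(t,0)^2$ be the ReQU activation, and let
\[
\mathcal F_m(B)=\Big\{\sum_{i=1}^m\bs a_i\,\sigma(\omega_i\cdot x+t_i):\ \bs a_i\in\R^K,\ \sum_i|\bs a_i|_1\le B,\ |\omega_i|_1\le1,\ |t_i|\le1\Big\}.
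\]
The spectral Barron space $\mathcal B^s$ is defined by the norm
\[
\|g\|_{\mathcal B^s}=\inf\Big\{\int\max(1,|\omega|_1)^s\,d|\mu|(\omega):\ g(x)=\int e^{i\omega\cdot x}\,d\mu(\omega)\text{ on }\Omega\Big\}.
\]
It contains the cosine Barron space of \cite{bcds}. We write $A\lesssim A'$ if $A\le(Cnd)^CA'$ with an absolute constant $C$.

\subsection{Main results}

\begin{theorem}[Square-root law]\label{thm:main}
Let $d\ge2$ and $n\ge1$. The square-root flux map is exact, and
\[
\sqrt{2d}\ \le\ K_{\rm var}(n,d)\ \le\ n(2k+1)\ \le\ n\big(2\sqrt{2d}+2\big).
\]
Moreover, let $u^*\in C^{2n}(\overline\Omega)$ solve \eqref{eq:pde}. For every flux map and every $U\in C^{1,1}(\overline\Omega)^K$,
\begin{equation}\label{eq:post}
\Err(U)\le
\begin{cases}
56\,\mathcal L_{\rm R}(U),&\alpha={\rm R},\\
19d\,\mathcal L_{\rm N}(U),&\alpha={\rm N},\\
56\,\mathcal L_{\rm D}(U)+18\,\Gamma\sqrt{\mathcal L_{\rm D}(U)},&\alpha={\rm D},
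\end{cases}
\end{equation}
where $\Gamma^2=\sum_j\|\bs\nu\cdot(\bs\psi_j(U)-\nabla\Delta^ju^*)\|_\partial^2$.
\end{theorem}

\begin{theorem}[A priori estimate]\label{thm:error}
There is an absolute constant $C_0$ with the following property. Let $u^*\in\mathcal B^{2n+3}$ solve \eqref{eq:pde}, and let $B\ge C_0nd^{3/2}\|u^*\|_{\mathcal B^{2n+3}}$. Use the square-root flux map, and let $\widehat U$ be a measurable minimizer of $\widehat{\mathcal L}_\alpha$ over $\mathcal F_m(B)$. Then
\[
\mathbb E\Err(\widehat U)\lesssim
\begin{cases}
B^2\big(m^{-1}+N^{-1/2}\big),&\alpha={\rm N},{\rm R},\\
B^2\big(m^{-1/2}+N^{-1/4}\big),&\alpha={\rm D}.
\end{cases}
\]
\end{theorem}

\begin{remark}
The number $2k+1$ is smaller than $d+1$ for all $d\ge9$. It equals $29$, $91$ and $283$ for $d=10^2$, $10^3$ and $10^4$. All residuals at a point are determined by $U$ and its Jacobian. For a network of any depth they can therefore be evaluated exactly with $n(2k+1)$ backward passes. The estimates control $\phi_j$ and $\bs\psi_j(U)$; they make no claim about the individual outputs $v^j,w^j$.
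\end{remark}

The classical reduction of an operator of order $2n$ uses all $\binom{d+2n-1}{2n-1}$ derivatives of lower order. For fixed $n$ this number is of order $d^{2n-1}$.

\begin{theorem}[General operators]\label{thm:general}
Every differential operator of order $2n$ on $\Omega$ has a formulation with
\[
K\le2(k+1)\binom{d+n-1}{n-1}.
\]
There are elliptic operators of order $2n$, with analytic coefficients uniformly as close as we wish to those of $\Delta^n$, for which every formulation satisfies
\[
K\ge\Big(\frac1{d+2}\binom{d+2n}{2n}\Big)^{1/2}.
\]
For fixed $n$, both bounds are of order $d^{n-1/2}$. Stability is neither asserted in the first bound nor assumed in the second.
\end{theorem}

The last theorem uses three classical numbers \cite{shapiro}.
\begin{itemize}
\item $n*d$ is the least $s$ for which there is a bilinear map $F:\R^n\times\R^d\to\R^s$ with $|F(y,\xi)|=|y||\xi|$.
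\item The Hopf--Stiefel number $n\circ d$ is the least $s$ with $(x+y)^s=0$ in $\mathbb F_2[x,y]/(x^d,y^n)$. It is at least $\max(n,d)$.
\item The Hurwitz--Radon number is $\rho(s)=8a+2^b$, where $s$ is an odd multiple of $2^{4a+b}$ and $0\le b\le3$.
\end{itemize}

\begin{theorem}[Constant coefficients]\label{thm:const}
We have
\[
n+(n\circ d)\ \le\ K_{\rm const}(n,d)\ \le\ n+(n*d)\ <\ n+d+2^{\lceil n/2\rceil},
\]
and an exact flux map with $n+(n*d)$ unknowns and constant coefficients exists. The lower bound is an equality if $\min(n,d)\le9$. Furthermore, $K_{\rm const}(n,d)=n+d$ if and only if $n\le\rho(d)$.
\end{theorem}

For example, in three dimensions the operators $\Delta^2,\Delta^3,\Delta^4$ need exactly $6,7,8$ unknowns with constant coefficients. System \eqref{eq:mim} uses $8,12,16$.

\section{Proof of main results}\label{sec:proof}

The size bounds in Theorem \ref{thm:main} rest on two lemmas, which are proved in Section \ref{sec:var}.

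\begin{lemma}\label{lem:exact}
For every $\phi\in C^2(\Omega)$,
\begin{equation}\label{eq:grad}
\nabla\phi=\sum_a(X_a\phi)\,\bs e_a+\sum_{a,b}(X_aX_b\phi)\,\bs\Theta_{ab}.
\end{equation}
Consequently $\bs\psi(v,w)=\nabla\phi$ when
\begin{equation}\label{eq:lift}
v_a=X_a\phi,\qquad w_a=\sum_b\Theta_{ab}X_b\phi .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:count}
A stable formulation of any operator has at least $\sqrt{2d}$ unknowns.
\end{lemma}

\subsection{Coercivity}
The weights in the coercivity proof of \cite{bcds} decay geometrically with $n$. We avoid them by using the first eigenvalues of the cube.

\begin{lemma}\label{lem:coer}
Let $\phi_j,\bs\psi_j$, $0\le j\le n-1$, be Lipschitz on $\overline\Omega$, and put $\phi_n=0$. Let $Q$ be the right side of \eqref{eq:loss} with $g_j=0$, and set
\[
Z=\sum_j\big(\|\phi_j\|_{H^1}^2+\|\bs\psi_j\|_{H(\dv)}^2\big),\qquad \Gamma^2=\sum_j\|\bs\nu\cdot\bs\psi_j\|_\partial^2 .
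\]
Then $Z\le56Q$ for $\alpha={\rm R}$, $Z\le19dQ$ for $\alpha={\rm N}$, and $Z\le56Q+18\Gamma\sqrt Q$ for $\alpha={\rm D}$.
\end{lemma}

\begin{proof}
Write $\bs r_j=\nabla\phi_j-\bs\psi_j$, $s_j=\dv\bs\psi_j-\phi_{j+1}$ and $h_j=S_\alpha(\phi_j,\bs\psi_j)$. The triangle inequality gives
\begin{equation}\label{eq:Z}
Z\le3\sum_j\|\phi_j\|_{H^1}^2+2Q .
\end{equation}
For $\chi\in H^1(\Omega)$, Green's formula gives
\begin{equation}\label{eq:green}
(\nabla\phi_j,\nabla\chi)=(\bs r_j,\nabla\chi)-(s_j+\phi_{j+1},\chi)+(\bs\nu\cdot\bs\psi_j,\chi)_\partial .
\end{equation}
Let $x_0$ be the center of $\Omega$. Integrating $\dv((x-x_0)\chi^2)$ and using $|x-x_0|\le\sqrt d/2$, we obtain
\begin{equation}\label{eq:rellich}
\big|\tfrac12\|\chi\|_\partial^2-d\|\chi\|^2\big|\le\sqrt d\,\|\chi\|\,\|\nabla\chi\| .
\end{equation}

\noindent\textbf{Case i. Robin and Dirichlet boundary.}
Put $t_j^2=\|\nabla\phi_j\|^2+\|\phi_j\|_\partial^2$ and $T^2=\sum_jt_j^2$. By \eqref{eq:rellich} and Young's inequality, $\|\phi_j\|^2\le t_j^2/d\le t_j^2/2$. Take $\chi=\phi_j$ in \eqref{eq:green} and add $\|\phi_j\|_\partial^2$ to both sides. This gives
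\[
t_j^2\le\big(\|\bs r_j\|+\|s_j\|+\|h_j\|_\partial\big)t_j+\tfrac12t_jt_{j+1}+\epsilon\,\|\bs\nu\cdot\bs\psi_j\|_\partial\|h_j\|_\partial ,
\]
with $\epsilon=0$ for $\alpha={\rm R}$ and $\epsilon=1$ for $\alpha={\rm D}$. Summing over $j$ yields $\frac12T^2\le\sqrt{3Q}\,T+\epsilon\Gamma\sqrt Q$. Hence $T^2\le12Q+4\epsilon\Gamma\sqrt Q$. Since $\sum_j\|\phi_j\|_{H^1}^2\le\frac32T^2$, both claims follow from \eqref{eq:Z}.

\noindent\textbf{Case ii. Neumann boundary.}
If $\chi$ has mean zero, then $\|\chi\|\le\pi^{-1}\|\nabla\chi\|$, and \eqref{eq:rellich} gives $\|\chi\|_\partial^2\le d\|\nabla\chi\|^2$. Let $\bar\phi_j$ be the mean of $\phi_j$. Taking $\chi=\phi_j-\bar\phi_j$ in \eqref{eq:green}, we get
\[
\|\nabla\phi_j\|\le\|\bs r_j\|+\|s_j\|+\sqrt d\,\|h_j\|_\partial+\pi^{-2}\|\nabla\phi_{j+1}\| .
\]
By Minkowski's inequality, $\sum_j\|\nabla\phi_j\|^2\le(1-\pi^{-2})^{-2}(d+2)Q\le\frac52dQ$.

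Taking $\chi=1$ gives $\bar\phi_{j+1}=\int_{\partial\Omega}h_j-\int_\Omega s_j$. Since $|\partial\Omega|=2d$ and $\bar\phi_0^2=\tau_{\rm N}$, it follows that $\sum_j\bar\phi_j^2\le(2d+1)Q$. Thus $\sum_j\|\phi_j\|_{H^1}^2\le6dQ$, and \eqref{eq:Z} completes the proof.
\end{proof}

\subsection{Approximation error}
In this subsection and the next we work under the assumptions of Theorem \ref{thm:error}. Let $U^*$ consist of the functions $\phi_j^*=\Delta^ju^*$ and their lifts \eqref{eq:lift}. By Lemma \ref{lem:exact}, all residuals vanish at $U^*$. Each of the $n(d+2)$ scalar residuals in \eqref{eq:loss} therefore has the form
\begin{equation}\label{eq:res}
\sum_{q=1}^K\sum_{i=0}^dc_{qi}(x)\,\partial_i(U-U^*)_q(x),\qquad \partial_0=1,\quad |c_{qi}|\lesssim1,
\end{equation}
with coefficients independent of $U$. The bound on $c_{qi}$ follows from \eqref{eq:flux} and $|y_a|\le\frac12$.

Let $\mathcal G(B)$ be the set of functions $\int\sigma(\omega\cdot x+t)\,d\bs\mu(\omega,t)$, where $\bs\mu$ is an $\R^K$-valued measure on $\{|\omega|_1\le1,\ |t|\le1\}$ and the total variations of its components sum to at most $B$. On $\overline\Omega$, each neuron and each of its first partial derivatives is bounded by $4$.

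\begin{lemma}\label{lem:app}
If $C_0$ is large enough, then $U^*\in\mathcal G(B)$ and $\inf_{\mathcal F_m(B)}\mathcal L_\alpha\lesssim B^2/m$.
\end{lemma}

\begin{proof}
In this proof $C$ denotes absolute constants. We have $\|\partial_ig\|_{\mathcal B^s}\le\|g\|_{\mathcal B^{s+1}}$ and $\|\phi_j^*\|_{\mathcal B^5}\le\|u^*\|_{\mathcal B^{2n+3}}$. On $\Omega$, $y_a$ agrees with a fixed Schwartz function of $x_a$. Hence $\|y_ag\|_{\mathcal B^s}\le C\|g\|_{\mathcal B^s}$ for $0\le s\le4$. The operator $X_a$ has at most $k$ terms and $\Theta_{ab}$ has at most three. So the $\mathcal B^3$ norms of the components of $U^*$ sum to at most $Cnk^3\|u^*\|_{\mathcal B^{2n+3}}$, and $k^3\le Cd^{3/2}$.

A real function in $\mathcal B^3$ is a superposition of functions $h(z)=\cos(|\omega|_1z+\theta)$, where $z=\omega\cdot x/|\omega|_1\in[-1,1]$ and $z=0$ if $\omega=0$. Taylor's formula reads
\[
h(z)=h(-1)+h'(-1)(z+1)+\tfrac12h''(-1)\sigma(z+1)+\tfrac12\int_{-1}^1h'''(t)\,\sigma(z-t)\,dt .
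\]
Also $1=\sigma(0\cdot x+1)$ and $4z=\sigma(z+1)-\sigma(1-z)$. Thus $h$ is a superposition of admissible neurons with total variation at most $C\max(1,|\omega|_1)^3$. This proves $U^*\in\mathcal G(B)$.

It follows that $U^*$ is the expectation of a random element of $\mathcal F_1(B)$. The average of $m$ independent copies lies in $\mathcal F_m(B)$. By \eqref{eq:res}, $\mathcal L_\alpha(U)$ is a squared Hilbert seminorm of $U-U^*$, and it is $\lesssim B^2$ on $\mathcal F_1(B)$. The expected loss of the average is therefore $\lesssim B^2/m$. This is Maurey's argument \cite{barron}.
\end{proof}

\subsection{Generalization error}

\begin{lemma}\label{lem:gen}
We have $\mathbb E\sup_{U\in\mathcal F_m(B)}|\mathcal L_\alpha(U)-\widehat{\mathcal L}_\alpha(U)|\lesssim B^2/\sqrt N$.
\end{lemma}

\begin{proof}
We use symmetrization and the contraction principle for Rademacher complexity \cite[Theorem 4.12]{ledoux}. For any $N$ points of $\overline\Omega$, the admissible functions $\omega\cdot x+t$ have complexity at most $(d+1)/\sqrt N$. The functions $\sigma$ and $\sigma'$ vanish at $0$ and are $4$-Lipschitz on $[-2,2]$. By contraction and convexity, each class $\{\partial_iG_q:G\in\mathcal G(2B)\}$ has complexity $\lesssim B/\sqrt N$.

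Now $U-U^*\in\mathcal G(2B)$, and multiplication by $c_{qi}$ is a contraction up to a factor $\lesssim1$. So each residual class \eqref{eq:res} has complexity $\lesssim B/\sqrt N$. The residuals are uniformly $\lesssim B$, so their squares have complexity $\lesssim B^2/\sqrt N$. Symmetrization and summation over the residuals give the claim for all terms except $\tau_{\rm N}$. The error in $\tau_{\rm N}$ is at most $8B$ times the error in the empirical mean of $\phi_0$, which is bounded in the same way.
\end{proof}

\subsection{Proof of main theorems}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider any exact flux map. Taking $\phi_j=\Delta^ju$ and $V=V(\phi)$ gives the first identity of \eqref{eq:form}. For general $U$, let $\bs r_j,s_j$ be the residuals of \eqref{eq:mim}, with $\phi_n=f$. Then $\Delta\phi_j-\phi_{j+1}=\dv\bs r_j+s_j$, so
\[
\Delta^n\phi_0-f=\sum_{j=0}^{n-1}\Delta^{n-1-j}(\dv\bs r_j+s_j).
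\]
This is the second identity. The Robin case of Lemma \ref{lem:coer}, applied to compactly supported $U$, gives \eqref{eq:stable}. Every exact flux map thus defines a stable formulation of $\Delta^n$.

The bounds on $K_{\rm var}$ now follow from Lemmas \ref{lem:exact} and \ref{lem:count} and from \eqref{eq:k}. Estimate \eqref{eq:post} is Lemma \ref{lem:coer} applied to $\phi_j-\Delta^ju^*$ and $\bs\psi_j(U)-\nabla\Delta^ju^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:error}]
Since $\widehat U$ minimizes the empirical loss, Lemmas \ref{lem:app} and \ref{lem:gen} give
\[
\mathbb E\,\mathcal L_\alpha(\widehat U)\le\inf_{\mathcal F_m(B)}\mathcal L_\alpha+2\,\mathbb E\sup_{\mathcal F_m(B)}|\mathcal L_\alpha-\widehat{\mathcal L}_\alpha|\lesssim B^2\big(m^{-1}+N^{-1/2}\big).
\]
ReQU networks belong to $C^{1,1}(\overline\Omega)$, so \eqref{eq:post} applies. In the Dirichlet case we also use Jensen's inequality and the bound $\Gamma\lesssim B$, which holds because $\widehat U-U^*\in\mathcal G(2B)$.
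\end{proof}

\section{Formulations with variable coefficients}\label{sec:var}

\subsection{Proof of Lemma \ref{lem:exact}}
Put $\partial_{ab}=\bs e_{ab}\cdot\nabla$, so that $X_a=\partial_a+\frac12\sum_by_b\partial_{ba}$. The coefficients depend on $y$ only, and $\partial_{ab}$ annihilates functions of $y$. Hence
\[
[X_a,X_b]=\tfrac12\partial_{ab}-\tfrac12\partial_{ba}=\partial_{ab}.
\]
Since $\bs\Theta_{ab}$ is skew in $(a,b)$,
\[
\sum_{a,b}(X_aX_b\phi)\bs\Theta_{ab}=\frac12\sum_{a,b}(\partial_{ab}\phi)\bs\Theta_{ab}
=\sum_{(a,b)\in\mathcal E}(\partial_{ab}\phi)\bs e_{ab}+\frac12\sum_{a,b}y_b(\partial_{ab}\phi)\bs e_a .
\]
On the other hand,
\[
\sum_a(X_a\phi)\bs e_a=\sum_a(\partial_a\phi)\bs e_a-\frac12\sum_{a,b}y_b(\partial_{ab}\phi)\bs e_a .
\]
Adding the two identities proves \eqref{eq:grad}. Under \eqref{eq:lift}, the terms $w_a\bs X_a$ and $-\sum_b(\Theta_{ab}v_b)\bs X_a$ in \eqref{eq:flux} cancel. What remains is the right side of \eqref{eq:grad}. \qed

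\subsection{Proof of Lemma \ref{lem:count}}
Stability forces many independent first-order relations among the operators $p_q$, whereas few operators admit only few such relations.

\noindent\textbf{Step 1. Normalization.}
Order the monomials $\partial^\gamma$ by degree and then lexicographically. We claim that on some ball $\Omega'\Subset\Omega$ we can write $p=Tp'$, where
\[
p'_1=1,\qquad p'_q=\partial^{\gamma_q}+\text{smaller monomials},\qquad 1\le q\le K'\le K .
\]
Here the $\gamma_q$ are distinct, and $T(x)$ is a bounded smooth matrix with first row $(1,0,\dots,0)$.

To see this, treat $p_2,\dots,p_K$ in turn. From the current operator subtract function multiples of the $p'_q$ already found, in decreasing order of $\gamma_q$, so as to remove the monomials $\partial^{\gamma_q}$. If the remainder vanishes on the current ball, discard it. Otherwise take its largest monomial whose coefficient is not identically zero. Shrink the ball until this coefficient is bounded away from zero, and divide by it.

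The first-order operator $L'=L\circ T$ satisfies $L'(p'u)=(Pu)\bs c$ on $\Omega'$. It also satisfies \eqref{eq:stable} on $C_c^\infty(\Omega')^{K'}$.

\noindent\textbf{Step 2. Stability gives $d-1$ relations.}
Let $A(x)$ be the $M\times d$ matrix that multiplies $\nabla U_1$ in $L'U$. Apply \eqref{eq:stable} to the real and imaginary parts of $U=(\chi e^{i\lambda\xi\cdot x},0,\dots,0)$, with $\chi\in C_c^\infty(\Omega')$, and let $\lambda\to\infty$. We get $|\xi|\,\|\chi\|\le C'\|\chi A\xi\|$ for all $\chi$ and $\xi$. Hence $A(x)$ has rank $d$ at every point.

Fix $x_1\in\Omega'$. Then $L'U(x_1)=\Lambda\,(U(x_1),\nabla U(x_1))$ for a matrix $\Lambda$ with $K'(d+1)$ columns and rank at least $d$. Let $\mathcal J$ be the space of vectors $(p'u(x_1),\nabla p'u(x_1))$ with $u$ smooth. Since $\Lambda\mathcal J\subset\R\,\bs c(x_1)$,
\begin{equation}\label{eq:Jup}
\dim\mathcal J\le K'(d+1)-(d-1).
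\end{equation}

\noindent\textbf{Step 3. There are at most $\binom{K'}2$ relations.}
The dimension of $\mathcal J$ is the dimension of the span of the functionals $u\mapsto\partial_i(p'_qu)(x_1)$, $0\le i\le d$, $1\le q\le K'$. Such a functional has leading multi-index $\gamma_q+e_i$, where $e_0=0$ and $e_1,\dots,e_d$ are the unit multi-indices. Functionals with distinct leading multi-indices are independent.

A nonzero difference $e_i-e_l$ determines $(i,l)$. So two of the sets $\gamma_q+\{e_0,\dots,e_d\}$ have at most one common element, and
\begin{equation}\label{eq:Jlow}
\dim\mathcal J\ge K'(d+1)-\binom{K'}2 .
\end{equation}
By \eqref{eq:Jup} and \eqref{eq:Jlow}, $K'(K'-1)\ge2d-2$. In particular $K'\ge2$, and therefore $K^2\ge K'^2\ge2d-2+K'\ge2d$. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:general}

\noindent\textbf{Upper bound.}
Let $\mathcal I$ be the set of multi-indices of length at most $n-1$. It has $\binom{d+n-1}{n-1}$ elements. Every monomial of order between $2$ and $2n$ can be written as $\partial^\gamma\partial_i\partial_l\partial^\beta$ with $\beta,\gamma\in\mathcal I$. By the Leibniz rule and induction on the order,
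\[
Pu=\sum_{\gamma,\beta\in\mathcal I}\partial^\gamma\dv\big(A_{\gamma\beta}\nabla\partial^\beta u\big)+P_1u ,
\]
with smooth $d\times d$ matrices $A_{\gamma\beta}$ and an operator $P_1$ of order at most one.

For each $\beta\in\mathcal I$ introduce scalar unknowns $u_\beta,z_\beta$ and $\R^k$-valued unknowns $v_\beta,w_\beta$. This makes $2(k+1)|\mathcal I|$ unknowns, the first of which is $u_0$. Define
\begin{multline*}
\bs\psi_\gamma=\sum_aw_{\gamma a}\bs X_a+\sum_{\beta,a}v_{\beta a}A_{\gamma\beta}\bs e_a\\
+\sum_{\beta,a,b}\Big((X_av_{\beta b})A_{\gamma\beta}\bs\Theta_{ab}-\big(A_{\gamma\beta}\bs\Theta_{ab}\cdot\nabla v_{\beta b}\big)\bs X_a\Big).
\end{multline*}
Each $\nabla v_{\beta b}$ is multiplied by a skew-symmetric matrix, so $\dv\bs\psi_\gamma$ is of first order by \eqref{eq:skew}.

For $\beta\ne0$, let $i(\beta)$ be the first index with $\beta_i>0$, and put $\beta^-=\beta-e_{i(\beta)}$. Consider the first-order system
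\begin{align*}
u_\beta&=\partial_{i(\beta)}u_{\beta^-}\quad(\beta\ne0),&
\sum_\beta A_{\gamma\beta}\nabla u_\beta&=\bs\psi_\gamma,\\
z_\gamma&=\dv\bs\psi_\gamma+\sum_{\delta\in\mathcal I\setminus\{0\}:\ \delta^-=\gamma}\partial_{i(\delta)}z_\delta,&
z_0+P_1u_0&=f .
\end{align*}
The equations give successively $u_\beta=\partial^\beta u_0$, $z_0=\sum_\gamma\partial^\gamma\dv\bs\psi_\gamma$ and $Pu_0=f$. Each step applies a differential operator to an equation. This proves the second identity in \eqref{eq:form}.

For the first identity take
\[
u_\beta=\partial^\beta u,\qquad v_{\beta a}=X_au_\beta,\qquad w_{\gamma a}=\sum_{\beta,b}A_{\gamma\beta}\bs\Theta_{ab}\cdot\nabla v_{\beta b},
\]
and define $z_\gamma$ by its equation, in decreasing order of $|\gamma|$. The equation $\sum_\beta A_{\gamma\beta}\nabla u_\beta=\bs\psi_\gamma$ then holds by \eqref{eq:grad}.

\noindent\textbf{Lower bound.}
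Let $P=\Delta^n+\sum_{|\gamma|\le2n}a_\gamma\partial^\gamma$. There are $J=\binom{d+2n}{2n}$ functions $a_\gamma$. Choose their Taylor coefficients at the center $x_0$ to be algebraically independent over $\mathbb Q$. They can be chosen one at a time, each as small as we like, because only countably many values are excluded at each step. So we may take the $a_\gamma$ entire and arbitrarily small on $\overline\Omega$, and then $P$ is elliptic.

Suppose $P$ has a formulation with $K$ unknowns. Replace every coefficient by its formal Taylor series at $x_0$. The operator identities \eqref{eq:form} then hold in $\mathbb F[\partial]$, where $\mathbb F$ is the fraction field of $\R[[x-x_0]]$. The ring of differential operators over a differential field is a Noetherian domain, so it has a skew field of fractions. Denote that of $\mathbb F[\partial]$ by $\mathbb D$.

Let $\mathcal N\subset\mathbb D^{K+1}$ be the right kernel of the matrix $(L,-\bs c)$. By \eqref{eq:form}, $\mathcal N$ contains the column $(p,P)$, and every $(\pi,\varphi)\in\mathcal N$ satisfies $P\pi_1=\varphi$. Since $\mathcal N\ne0$, the matrix has rank at most $K$. Thus $\mathcal N$ is the kernel of at most $K$ of its rows. These rows have at most
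\[
G=K\big(K(d+1)+1\big)\le(d+2)K^2
\]
coefficients. Let $\mathbb F_0\subset\mathbb F$ be the field generated over $\mathbb Q$ by these coefficients and all their derivatives. Let $\mathbb D_0\subset\mathbb D$ be the skew field of fractions of $\mathbb F_0[\partial]$.

Gaussian elimination gives a basis of $\mathcal N$ with entries in $\mathbb D_0$. Since $p_1=1$, some basis vector has $\pi_1\ne0$. Hence $P=\varphi\pi_1^{-1}\in\mathbb D_0$. This means that $PR=R'$ with $R,R'\in\mathbb F_0[\partial]$ and $R\ne0$. This equation is a linear system over $\mathbb F_0$ for the coefficients of $P$. Its solution over $\mathbb F$ is unique, because $\mathbb F[\partial]$ is a domain. So every $a_\gamma$ lies in $\mathbb F_0$.

Consequently, for some $t_0$, all $a_\gamma$ are rational functions of the derivatives of order at most $t_0$ of the chosen coefficients. For any $t$, the derivatives of order at most $t$ of the $a_\gamma$ are algebraically independent over $\mathbb Q$, as evaluation at $x_0$ shows. Comparing transcendence degrees gives
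\[
J\binom{d+t}d\le G\binom{d+t+t_0}d .
\]
Letting $t\to\infty$ yields $J\le G\le(d+2)K^2$. \qed

\section{Formulations with constant coefficients}\label{sec:const}

We use the following known results.
\begin{itemize}
\item[(a)] By the Hurwitz--Radon theorem, $n*s=s$ if and only if $n\le\rho(s)$. Also $n*d=n\circ d$ if $\min(n,d)\le9$. See \cite[Chapters 1 and 12]{shapiro}.
\item[(b)] If two sphere bundles over a finite complex admit a fibrewise map of degree $\pm\kappa$ on each fibre, where $\kappa\ge1$, then their $\kappa^e$-fold Whitney multiples are fibre homotopy equivalent for some $e\ge0$ \cite[Part I, Theorem 1.1]{adamsJ}.
\item[(c)] Let $H$ be the tautological line bundle over $\R P^{n-1}$. The sphere bundle of $sH$ is fibre homotopy trivial only if $n\le\rho(s)$ \cite{adams}, \cite[Part II]{adamsJ}.
\end{itemize}

\subsection{One flux for all orders}
Let $s=n*d$, and write the corresponding bilinear map as $F(y,\xi)=\sum_{j=0}^{n-1}y_jE_j\xi$ with $E_j\in\R^{s\times d}$. Polarization gives $E_j^TE_l+E_l^TE_j=2\delta_{jl}I$. For an $\R^s$-valued unknown $V$, set
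\begin{equation}\label{eq:hurwitz}
\bs\psi_j(U)=E_j^TV-\sum_{l\ne j}E_j^TE_l\nabla\phi_l .
\end{equation}
The matrices $E_j^TE_l$ with $l\ne j$ are skew-symmetric, so \eqref{eq:hurwitz} is a flux map. The choice $V=\sum_lE_l\nabla\phi_l$ gives $\bs\psi_j=\nabla\phi_j$, so it is exact. As in the proof of Theorem \ref{thm:main}, it defines a stable formulation with $n+s$ unknowns. This formulation has constant coefficients.

\subsection{A topological obstruction}

\begin{lemma}\label{lem:bundle}
Suppose $\Delta^n$ has a constant-coefficient formulation with $K$ unknowns. Then over $\R P^{d-1}$, with tautological line bundle $H$, there is a vector bundle $\eta$ of rank $K-2n$ such that
\begin{equation}\label{eq:split}
\underline\R^K\cong\underline\R^n\oplus nH\oplus\eta .
\end{equation}
Here $\underline\R^r$ is the trivial bundle of rank $r$.
\end{lemma}

\begin{proof}
Replace $\nabla$ by $\xi$, and write $L(\xi)=L_0+L_1(\xi)$ with $L_1$ linear. Then \eqref{eq:form} reads
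\[
L(\xi)p(\xi)=|\xi|^{2n}\bs c,\qquad \ell(\xi)L(\xi)=|\xi|^{2n}(1,0,\dots,0),\qquad \ell(\xi)\bs c=1 .
\]
For a unit vector $\omega$ and real $s,t$, it follows that
\[
\ell(s\omega)L(s\omega)p(t\omega)=s^{2n},\qquad \ell(s\omega)L(t\omega)p(t\omega)=t^{2n}.
\]
Subtracting and dividing by $s-t$ gives
\[
\ell(s\omega)L_1(\omega)p(t\omega)=\sum_{i+j=2n-1}s^it^j .
\]
Let $\ell^{(i)}$ and $p^{(j)}$ be the homogeneous parts of degrees $i$ and $j$. Then $\ell^{(i)}(\omega)L_1(\omega)p^{(j)}(\omega)$ equals $1$ if $i+j=2n-1$, and $0$ otherwise. So $p^{(0)}(\omega),\dots,p^{(2n-1)}(\omega)$ are linearly independent for every $\omega$.

Since $p^{(j)}(-\omega)=(-1)^jp^{(j)}(\omega)$, each $p^{(j)}$ spans a line bundle over $\R P^{d-1}$. This bundle is trivial for even $j$ and isomorphic to $H$ for odd $j$. Take $\eta$ to be the orthogonal complement of their sum.
\end{proof}

\subsection{Proof of Theorem \ref{thm:const}}
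The bound $K_{\rm const}\le n+(n*d)$ follows from \eqref{eq:hurwitz}. Let $s$ be the least multiple of $2^{\lceil n/2\rceil}$ with $s\ge d$. Since $\rho(2^t)\ge2t$, we have $\rho(s)\ge n$. By (a) and restriction, $n*d\le s<d+2^{\lceil n/2\rceil}$.

For the lower bound, tensor \eqref{eq:split} with $H$. This gives $KH\cong nH\oplus\underline\R^n\oplus(\eta\otimes H)$. The total Stiefel--Whitney class of $\eta\otimes H$ is therefore $(1+x)^{K-n}$ in $\mathbb F_2[x]/(x^d)$. Its terms of degree greater than $K-2n$ vanish. So $\binom{K-n}i$ is even for $K-2n<i<d$. This says that $(x+y)^{K-n}=0$ in $\mathbb F_2[x,y]/(x^d,y^n)$, and hence $K-n\ge n\circ d$.

By (a), the bounds coincide if $\min(n,d)\le9$, and both equal $n+d$ if $n\le\rho(d)$.

Finally suppose that $K=n+d$ is attained. By \eqref{eq:split}, $nH\oplus\eta$ is stably trivial. Its rank $d$ exceeds the dimension of the base, so it is trivial. Hence there are continuous odd maps $v_1,\dots,v_n:S^{d-1}\to\R^d$ that are linearly independent at each point. The map
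\[
G:S^{n-1}\times S^{d-1}\to S^{d-1},\qquad G(y,\omega)=\frac{\sum_jy_jv_j(\omega)}{|\sum_jy_jv_j(\omega)|},
\]
is odd in each variable. Being odd in $y$, it defines a fibrewise map from $\R P^{n-1}\times S^{d-1}$ to the sphere bundle of $dH$ over $\R P^{n-1}$. Being odd in $\omega$, it has odd degree $\pm\kappa$ on each fibre, by Borsuk's theorem. Facts (b) and (c) give $n\le\rho(\kappa^ed)=\rho(d)$. \qed

\section{Conclusion}
For a polyharmonic equation of fixed order, a stable first-order formulation needs a number of unknowns of order $\sqrt d$, and this number is achieved by an explicit system. The system keeps the MIM loss, its coercivity and, for Barron solutions, its convergence rates with ReQU networks. The saving requires variable coefficients, even though $\Delta^n$ has constant ones. With constant coefficients at least $d$ further unknowns are needed, but for $n\le\rho(d)$ a single vector field serves all $n$ levels.

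We have not determined the dependence of $K_{\rm var}(n,d)$ on $n$, nor the constant in front of $\sqrt d$. The value of $K_{\rm const}(n,d)$ is not determined in general when $n,d\ge10$. As in \cite{bcds}, the error estimate concerns an empirical minimizer. The optimization error and the practical performance of the reduced systems remain to be studied.

\end{document}
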